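# Secure Rate-Distortion-Perception Beyond First Order: Exact Redundancy and Excess-Distortion Limits for Finite Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite memoryless source is compressed at rate $R$ over a noiseless public channel, with secret common randomness of rate $R_0$. The reconstruction must be distributed like the source and must be hidden from an eavesdropper. Åhlgren and Günlü determined the limiting distortion $\Delta(R,R_0)$. We determine the next term under two distortion criteria, using codes with perfect realism and zero leakage. First, suppose that both rates are positive and that increasing either one lowers $\Delta$. The least expected distortion of such codes is then $\Delta+(\lambda+\lambda_0)\frac{\ln n}{2n}+O(\frac1n)$, where $-\lambda$ and $-\lambda_0$ are the partial derivatives of $\Delta$. Second, for all positive rates, we find the limit of the least probability that the distortion exceeds $\Delta+t/\sqrt n$, at every continuity point $t$ of the limiting function. This limit is the value of a transport problem between Gaussian vectors and need not be a Gaussian tail. Its converse allows vanishing realism error and $o(\sqrt n)$ leakage, and it implies a strong converse. Binary examples are evaluated.

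## I. Introduction

Rate-distortion-perception (RDP) coding asks for a reconstruction that is close to the source and also has the distribution of the source. With limited common randomness, the first-order limits are due to Saldi, Linder, and Yüksel [2] and Wagner [3]. Åhlgren and Günlü [1] added the requirement that the public message reveal almost nothing about the reconstruction. Their main result [1, Theorem 1] is that, for a source law $Q$, the tuple $(R,R_0,D)$ is achievable if and only if $D\ge\Delta(R,R_0)$, where

$$
\Delta(R,R_0)=\min\{\mathbb E d(X,Y): X-U-Y,\ P_X=P_Y=Q,\ I(U;X)\le R,\ I(U;Y)\le R_0\}. \tag{1}
$$

That theorem does not say how fast the limit can be approached, or how the realized distortion fluctuates. Finite-blocklength achievability bounds for RDP coding appear in [4], and [1] discusses their extension to secrecy. We know of no matching converse beyond first order for this problem.

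Both questions are settled for ordinary lossy compression. The expected-distortion redundancy was found by Pilc [5] and by Zhang, Yang, and Wei [6]; see [7] for recent work. The excess-distortion probability has a normal approximation [8], [9]. The new difficulty in (1) is the Markov chain. Given the message and the common randomness, the source and the reconstruction are independent, but each may have strongly dependent coordinates.

The closest recent results are the second-order theorems of Zhou [10] for Wyner–Ziv coding and of Cao [11] for image-size problems. They also optimize over laws of posterior distributions, and the choice between two extreme variances used below appears in [11, Lemma 1]. In those problems a memoryless channel supplies conditionally independent noise. Here the code chooses both conditional laws, so the converse must show that Gaussian noise cannot be avoided. We do this by decomposing the laws into nearly product pieces. This idea comes from work such as that of Eldan [12] and Austin [13], and Tan [14] uses a decomposition in a second-order converse. We prove the version that we need. Reducing an excess-cost problem to a coupling of types follows Yu [15].

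### A. Main Contributions

For finite memoryless sources and a noiseless public channel, we prove the following.

- At positive rate pairs where both rates affect $\Delta$, we determine the least expected distortion to within $O(1/n)$. The converse allows bounded leakage and realism error $O(1/n)$ (Theorem 1).
- At all positive rate pairs, we determine the second-order excess-distortion probability at the continuity points of its limit. No smoothness of $\Delta$ or uniqueness of the optimizer is assumed. The converse allows leakage $o(\sqrt n)$ and vanishing realism error (Theorem 2).
- Under the same conditions we obtain a strong converse. When both rates affect $\Delta$, we identify exactly when a normal approximation holds (Corollary 1).
- Theorem 2 carries over to RDP coding without secrecy, including the case of no common randomness (Corollary 2).

### B. Paper Outline

Section II gives the model. Sections III and IV treat expected and excess distortion. Section V evaluates binary examples, and Section VI concludes. Auxiliary results are proved in the appendices.

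### C. Notation

Logarithms are natural, and $\Phi$ is the standard normal distribution function. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $W_1$ for the Wasserstein distance on $\mathbb R$. The letter $K$ denotes positive constants that do not depend on $n$ and may change between lines. A law $\mu$ on $\mathcal X^n$ with marginals $a_1,\dots,a_n$ has total correlation $\tau(\mu)=\sum_iH(a_i)-H(\mu)$.

## II. System Model and Definitions

Let $Q$ have full support on a finite set $\mathcal X$. Let $d:\mathcal X^2\to[0,d_{\max}]$ and $d(x^n,y^n)=\frac1n\sum_i d(x_i,y_i)$.

**Definition 1.** An $(n,M,M_0)$ *code* has common randomness $C$ that is uniform on at most $M_0$ values and independent of $X^n\sim Q^n$. It has an encoder $P_{S|X^nC}$, where $S$ takes at most $M$ values, and a decoder $P_{Y^n|SC}$. Its *realism error* is $\|P_{Y^n}-Q^n\|_{\rm TV}$ and its *leakage* is $I(Y^n;S)$. It is *perfect* if both are zero. ◊

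Achievability in [1] requires both quantities to vanish. From now on, fix $R,R_0>0$ and write $\Delta=\Delta(R,R_0)$.

**Definition 2.** The pair $(R,R_0)$ is *unsaturated* if $\Delta>\max\{\Delta(\infty,R_0),\Delta(R,\infty)\}$. Otherwise it is *saturated*. ◊

### A. Test Laws and Multipliers

For laws $a,b$ on $\mathcal X$, put $k(a)=D(a\|Q)$ and $d(a,b)=\sum_{x,y}a(x)b(y)d(x,y)$, identifying letters with point masses. Define

$$
e_{ab}(x,y)=d(x,y)-d(x,b)-d(a,y)+d(a,b),\qquad v(a,b)=\mathbb E_{a\times b}[e_{ab}^2].
$$

A *test law* is a probability measure $\pi$ on pairs $(a,b)$, and $\pi[f]$ denotes the mean of $f$. A chain $X-U-Y$ corresponds to the law of $(P_{X|U},P_{Y|U})$, and then $I(U;X)=\pi[k(a)]-k(\pi[a])$. By Carathéodory's theorem, $2|\mathcal X|+3$ atoms suffice to preserve the means of $a,b,k(a),k(b),d,v$. Let

$$
G(p,q,r,r_0)=\min\{\pi[d]:\pi[a]=p,\ \pi[b]=q,\ \pi[k(a)]\le r,\ \pi[k(b)]\le r_0\}.
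$$

Then $G(\theta_0)=\Delta$ at $\theta_0=(Q,Q,R,R_0)$. We call the minimizers at $\theta_0$ *optimal*. Let $v_-$ and $v_+$ be the least and greatest values of $\pi[v]$ over the compact set of optimal test laws.

The function $G$ is convex. It is finite near $\theta_0$, because the point mass at $(p,q)$ is feasible there. Its subgradients at $\theta_0$ therefore form a nonempty compact convex set. Write them as $(\alpha,\beta,-\lambda,-\lambda_0)$, normalized by $\alpha\cdot Q=\beta\cdot Q=0$. Let $\Lambda$ be the set of these *multipliers* $(\alpha,\beta,\lambda,\lambda_0)$. Monotonicity gives $\lambda,\lambda_0\ge0$, and convexity gives

$$
G(\theta_0+h)=\Delta+\max_\Lambda\,(\alpha,\beta,-\lambda,-\lambda_0)\cdot h+o(|h|). \tag{2}
$$

For each multiplier, the subgradient inequality and $G(a,b,k(a),k(b))\le d(a,b)$ show that

$$
g(a,b):=d(a,b)-\Delta-\alpha\cdot a-\beta\cdot b+\lambda(k(a)-R)+\lambda_0(k(b)-R_0)\ge0 .
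$$

Every test law satisfies the identity

$$
\pi[d]=\Delta+\alpha\cdot\pi[a]+\beta\cdot\pi[b]+\lambda(R-\pi[k(a)])+\lambda_0(R_0-\pi[k(b)])+\pi[g]. \tag{3}
$$

In particular, an optimal test law is supported on the zeros of $g$. It meets with equality each rate constraint that has a positive multiplier.

**Proposition 1.**

1. If $(R,R_0)$ is unsaturated, then $\Lambda$ is a single point, $\lambda,\lambda_0>0$, and $v_->0$. At every zero of $g$, both $a$ and $b$ have full support.
2. If $(R,R_0)$ is saturated, then $v_+=0$. Moreover, either $\lambda=0$ throughout $\Lambda$ or $\lambda_0=0$ throughout $\Lambda$.

The proof is in Appendix A. In the unsaturated case, $\lambda=-\partial\Delta/\partial R$ and $\lambda_0=-\partial\Delta/\partial R_0$.

### B. Basic Properties of Codes

Let $\mu,\nu$ be laws on $\mathcal X^n$ with marginals $a_i,b_i$. The *test law of the pair* $(\mu,\nu)$ is $\pi=\frac1n\sum_i\delta_{(a_i,b_i)}$. It satisfies

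$$
\mathbb E_{\mu\times\nu}d(X^n,Y^n)=\pi[d],\qquad n\pi[k(a)]=D(\mu\|Q^n)-\tau(\mu), \tag{4}
$$

and the analogous identity for $\nu$.

In any code, the law of $(X^n,Y^n)$ given $(S,C)=(s,c)$ is a product $\mu_{sc}\times\nu_{sc}$. Bayes' rule gives

$$
\mu_{sc}\le \frac{Q^n}{P(s|c)},\qquad \nu_{sc}\le\frac{P_{Y^n|S=s}}{P(c|s)}. \tag{5}
$$

Suppose that $P_{Y^n}=Q^n$, and put $\jmath=\ln\big(P(Y^n|S)/Q^n(Y^n)\big)$. For $z\ge0$,

$$
\Pr\Big[P(S|C)<\frac{e^{-z}}M\Big]\le e^{-z},\quad \Pr\Big[P(C|S)<\frac{e^{-z}}{M_0}\Big]\le e^{-z},\quad \mathbb E\jmath^+\le I(Y^n;S)+1. \tag{6}
$$

The first two bounds follow by counting. The third follows from $\mathbb E\jmath^-\le\mathbb Ee^{-\jmath}\le1$.

The next lemma adapts the output correction of [2], [3].

**Lemma 1.** A code with realism error $\delta$ can be given realism error zero, without increasing its leakage, by changing its output with probability $\delta$. If $\|P_{SY^n}-\widetilde P_S\times Q^n\|_{\rm TV}\le\delta$ for some $\widetilde P_S$, the code can be made perfect by changing its output with probability at most $2\delta$.

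*Proof.* For the first claim, pass $Y^n$ through the kernel of a maximal coupling of $P_{Y^n}$ and $Q^n$, and use data processing. For the second, note that $\|P_{SY^n}-P_S\times Q^n\|_{\rm TV}\le2\delta$. The decoder knows $s$, so it can apply a maximal coupling of $P_{Y^n|S=s}$ and $Q^n$. ∎

Besides standard facts about types, we use three published inequalities.

- **Marton [16].** A law $\mu$ on $\mathcal X^n$ can be coupled with the product of its marginals at expected Hamming distance at most $\sqrt{n\tau(\mu)/2}$.
- **Berry–Esseen and its mean version [17].** Let a sum of independent centered variables have variance $V>0$, and let their third absolute moments sum to $T$. Its Kolmogorov distance from $\mathcal N(0,V)$ is at most $T/V^{3/2}$. Its $W_1$ distance is at most $T/V$.
- **Efron–Stein [18].** A function $f$ of independent variables satisfies $\operatorname{Var}f\le\frac12\sum_j\mathbb E(f-f^{(j)})^2$, where $f^{(j)}$ has its $j$th argument resampled.

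## III. Secure RDP under Expected Distortion

We first sharpen [1, Theorem 1] under its own distortion criterion.

**Theorem 1.** Let $(R,R_0)$ be unsaturated, $M=\lfloor e^{nR}\rfloor$, and $M_0=\lfloor e^{nR_0}\rfloor$. There are perfect $(n,M,M_0)$ codes with

$$
\mathbb Ed(X^n,Y^n)\le\Delta+(\lambda+\lambda_0)\frac{\ln n}{2n}+O\Big(\frac1n\Big).
$$

Conversely, every sequence of $(n,M,M_0)$ codes with realism error $O(1/n)$ and leakage $O(1)$ satisfies

$$
\mathbb Ed(X^n,Y^n)\ge\Delta+(\lambda+\lambda_0)\frac{\ln n}{2n}-O\Big(\frac1n\Big).
$$

In ordinary lossy coding, the redundancy amounts to losing $\frac12\ln n$ nats of the message [6]. Here the common randomness loses the same amount, and the two losses add. Demanding zero leakage instead of bounded leakage costs only $O(1/n)$ in distortion.

The proof uses two lemmas, which are proved in Appendix B. Let $w(a)=\operatorname{Var}_a[\ln(a(X)/Q(X))]$, a continuous function of $a$.

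**Lemma 2.** Let $\mu$ have marginals $a_i$ with $\sum_iw(a_i)\ge\eta n$, where $\eta>0$. For every real $z_0$,

$$
\sum_ik(a_i)\le z_0+2\,\mathbb E_\mu\Big(\ln\frac{\mu}{Q^n}-z_0\Big)^+-\frac12\ln n+K,
$$

where $K$ depends only on $\eta$ and $Q$.

For the second lemma, let $P_{UX}$ be a strictly positive law on finite alphabets with $P_X=Q$ and $I(U;X)=R$. Put $a_u=P_{X|U=u}$ and $\iota(u,x)=\ln(a_u(x)/Q(x))$, and extend $\iota$ additively to sequences. Let $T_U$ be an $n$-type within $O(1/n)$ of $P_U$. Draw $M=\lfloor e^{nR}\rfloor$ words $U^n(j)$ independently and uniformly from its type class. For an independent $X^n\sim Q^n$, let $J$ maximize $\iota(U^n(j),X^n)$, with ties broken uniformly.

**Lemma 3.** The mass $m=\Pr[J=1\mid\text{codebook}]$ satisfies

$$
\mathbb E[m\mid U^n(1)]=1/M,\qquad \mathbb E|Mm-1|=O(1/n).
$$

Given $J=1$ and $U^n(1)=u^n$, the law of $X_i$ is $a'_{u_i}$, where the laws $a'_u$ do not depend on $u^n$ and satisfy

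$$
\sum_uT_U(u)a'_u=Q,\qquad |a'_u-a_u|^2=O\Big(\frac1n\Big),\qquad \sum_uT_U(u)k(a'_u)\ge R-\frac{\ln n}{2n}-O\Big(\frac1n\Big).
$$

*Proof of Theorem 1.*

*Achievability.* Take a finitely supported optimal test law, with atoms $(a_u,b_u)$ and weights $P_U(u)>0$. By Proposition 1, Lemma 3 applies to $P_{UX}$ at rate $R$ and to $P_{UY}$ at rate $R_0$. Draw an $M\times M_0$ array of independent words $U^n(s,c)$, uniformly from the type class of $T_U$.

Given $c$, the encoder selects $s$ by the rule of Lemma 3. Let $m_{sc}$ be the probability of this selection, and let $\mu_{sc}$ be the resulting posterior of $X^n$.

To define the decoder, fix $s$ and apply the same rule to a fictitious sample from $Q^n$. This time use $P_{UY}$ and select among the words $U^n(s,\cdot)$. Let $m'_{sc}$ be the probability of selecting $c$. Let $\nu_{sc}$ be the posterior of the sample, chosen arbitrarily if $m'_{sc}=0$. The decoder draws $Y^n$ from $\nu_{SC}$.

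For every $s$ we have $\sum_cm'_{sc}\nu_{sc}=Q^n$. Hence

$$
\delta:=\|P_{SY^n}-\mathrm{Unif}\times Q^n\|_{\rm TV}\le\sum_{s,c}\Big|\frac{m_{sc}}{M_0}-\frac{m'_{sc}}M\Big| .
$$

By Lemma 3, the codebook average of $\delta$ is $O(1/n)$.

The distortion equals $\sum_{s,c}(m_{sc}/M_0)\,\mathbb E_{\mu_{sc}\times\nu_{sc}}d(X^n,Y^n)$. Given $U^n(s,c)$, the rest of its row and the rest of its column are independent. Replacing $1/M_0$ by $m'_{sc}$ therefore changes the codebook average by at most $d_{\max}\mathbb E|M_0m'_{11}-1|=O(1/n)$. After this replacement, the same independence shows that the average equals

$$
\sum_uT_U(u)\,d(a'_u,b'_u),
$$

where $a'_u$ and $b'_u$ come from Lemma 3. The function $g$ is smooth near its interior minimizer $(a_u,b_u)$, so $g(a'_u,b'_u)=O(1/n)$. By (3) and Lemma 3, the last display is at most $\Delta+(\lambda+\lambda_0)\frac{\ln n}{2n}+O(1/n)$.

Choose a codebook for which the distortion plus $2d_{\max}\delta$ is at most its average, and apply Lemma 1.

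*Converse.* By Lemma 1, we may assume $P_{Y^n}=Q^n$ at a distortion cost of $O(1/n)$. Fix $(s,c)$, and let $\pi$ be the test law of $(\mu_{sc},\nu_{sc})$. Put

$$
\zeta=\mathbb E_{\mu_{sc}}\Big(\ln\frac{\mu_{sc}}{Q^n}-nR\Big)^+,\qquad h=nR+2\zeta-n\pi[k(a)].
$$

Define $\zeta_0,h_0$ in the same way from $\nu_{sc}$ and $R_0$. By (4), $h,h_0\ge0$. We claim that

$$
n\pi[g]+\lambda h+\lambda_0h_0\ge\tfrac12(\lambda+\lambda_0)\ln n-K. \tag{7}
$$

There is an $\eta>0$ such that every test law with

$$
\pi[g]\le\eta,\qquad\pi[k(a)]\ge R/2,\qquad\pi[k(b)]\ge R_0/2 \tag{8}
$$

has $\pi[w(a)]\ge\eta$ and $\pi[w(b)]\ge\eta$. Otherwise, compactness gives a test law that satisfies (8) with $\eta=0$ and has, say, $\pi[w(a)]=0$. Zeros of $g$ have full support, so $w(a)=0$ forces $a=Q$ almost surely. This contradicts $\pi[k(a)]\ge R/2$.

If (8) holds, Lemma 2 gives $h,h_0\ge\frac12\ln n-K$. If it fails, one of the three nonnegative terms on the left of (7) is at least $n/K$. This proves (7).

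Now average (3) over $(S,C)$. The terms with $\alpha$ and $\beta$ vanish, so (7) gives

$$
n\big(\mathbb Ed(X^n,Y^n)-\Delta\big)\ge\tfrac12(\lambda+\lambda_0)\ln n-K-2\lambda\mathbb E\zeta-2\lambda_0\mathbb E\zeta_0 .
$$

By (5) and (6), $\mathbb E\zeta\le1$ and $\mathbb E\zeta_0\le2+I(Y^n;S)$. ∎

## IV. Secure RDP under Excess Distortion

In this section $R,R_0>0$ are arbitrary. For fixed real $\ell,\ell_0$, let

$$
\ln M=nR+\ell\sqrt n+o(\sqrt n),\qquad\ln M_0=nR_0+\ell_0\sqrt n+o(\sqrt n). \tag{9}
$$

Define

$$
\Gamma(\xi,\xi')=\max_\Lambda\{\alpha\cdot\xi+\beta\cdot\xi'-\lambda\ell-\lambda_0\ell_0\},\qquad \psi(z)=\min_{v\in[v_-,v_+]}\Phi(z/\sqrt v).
$$

In the saturated case $v_+=0$, and we set $\psi(z)=\mathbf 1\{z>0\}$. Finally, let

$$
F(t)=\inf\ \mathbb E\,\psi\big(\Gamma(\Xi,\Xi')-t\big). \tag{10}
$$

The infimum is over all couplings of two vectors $\Xi,\Xi'$, each with law $\mathcal N(0,\operatorname{diag}Q-QQ^{\mathsf T})$. The function $F$ is nonincreasing. In the unsaturated case it is continuous, because $\psi$ is then Lipschitz.

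**Theorem 2.** Assume (9), and write $\varepsilon_n(t)=\Pr[d(X^n,Y^n)>\Delta+t/\sqrt n]$.

1. If $F$ is continuous at $t$, there are perfect $(n,M,M_0)$ codes with $\varepsilon_n(t)\to F(t)$.
2. For every $t$, every sequence of $(n,M,M_0)$ codes with realism error $o(1)$ and leakage $o(\sqrt n)$ satisfies $\liminf_n\varepsilon_n(t)\ge F(t)$.

The vectors $\Xi$ and $\Xi'$ describe the types of the source and the reconstruction, which the code can couple freely. The function $\psi$ describes the further noise caused by the conditional independence of the two sequences.

### A. Gaussian Approximation for a Pair of Laws

For a pair $(\mu,\nu)$ with test law $\pi$, draw $(X^n,Y^n)$ from $\mu\times\nu$ and define

$$
\omega(\mu,\nu)=W_1\Big(\text{law of }\sum_id(X_i,Y_i),\ \mathcal N\big(n\pi[d],n\pi[v]\big)\Big).
$$

Let $\mathbf x,\mathbf y\in\{0,1\}^{n|\mathcal X|}$ be the concatenated indicator vectors of the letters of $X^n$ and $Y^n$. Denote their means by $\mathbf a,\mathbf b$ and their covariance matrices by $\Sigma,\Sigma'$. With $B=I_n\otimes d$, we have $\sum_id(X_i,Y_i)=\mathbf x^{\mathsf T}B\mathbf y$ and $\|B\|\le K$. Put $\tau=\tau(\mu)+\tau(\nu)$, and write $\operatorname{sd}$ for standard deviation. The next two lemmas are proved in Appendix C.

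**Lemma 4.** Every pair satisfies

$$
\omega\le\operatorname{sd}(\mathbf x^{\mathsf T}B\mathbf b)+\operatorname{sd}(\mathbf a^{\mathsf T}B\mathbf y)+K(1+\|\Sigma'\|)^{1/2}(n\tau)^{1/4}+K .
$$

**Lemma 5.** Let $n,N\ge2$ be integers and $L=\tau/N+\ln n$. There is a partition of $\mathcal X^n\times\mathcal X^n$ into at most $e^{KN\ln n}$ product sets such that the average of $\omega$ over the conditional pairs is at most

$$
K\big(L+L^{3/4}(nN)^{1/4}\big).
$$

Call a sequence of pairs $(\mu_n,\nu_n)$ *admissible for* $(\xi,\xi')$ if it has the following two properties. We allow $n$ to run along a subsequence.

- The laws $\mu_n,\nu_n$ are supported on single type classes, with types $p_n,q_n$ such that $\sqrt n(p_n-Q)\to\xi$ and $\sqrt n(q_n-Q)\to\xi'$.
- Pointwise, $\mu_n\le Me^{o(\sqrt n)}Q^n$ and $\nu_n\le M_0e^{o(\sqrt n)}Q^n$.

**Proposition 2.** Every sequence admissible for $(\xi,\xi')$ satisfies

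$$
\liminf_n\ (\mu_n\times\nu_n)\big[d(X^n,Y^n)>\Delta+t/\sqrt n\big]\ge\psi\big(\Gamma(\xi,\xi')-t\big).
$$

*Proof.* Write $\Gamma=\Gamma(\xi,\xi')$ and take a multiplier that attains it. We have $\pi[a]=p_n$ and $\pi[b]=q_n$. Thus (3) and (4) give

$$
n\pi[d]\ge n\Delta+\Gamma\sqrt n-o(\sqrt n)+\lambda\tau(\mu_n)+\lambda_0\tau(\nu_n). \tag{11}
$$

*Saturated case.* Only $\Gamma>t$ needs proof. By Proposition 1 and symmetry, assume $\lambda_0=0$. Then (11) does not use the pointwise bound on $\nu_n$. For $y^n$ in the support of $\nu_n$, let

$$
A=\{x^n:d(x^n,y^n)\le\Delta+t/\sqrt n\}.
$$

If $\mu_n(A)\ge1/n$, then (11) for the pair $(\mu_n(\cdot|A),\delta_{y^n})$ gives $t\ge\Gamma-o(1)$, uniformly in $y^n$. This is false for large $n$. Hence $\mu_n(A)<1/n$ for every such $y^n$, and the excess probability tends to one.

*Unsaturated case.* Suppose that, along a subsequence, the excess probability is at most $f+o(1)$ with $f<\psi(\Gamma-t)$. In particular, $f<1$. We have

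$$
\mathbb E\Big|\sum_id(X_i,Y_i)-n\pi[d]\Big|\le K\sqrt n+\omega .
$$

Markov's inequality and then (11) show that every such admissible sequence satisfies

$$
n\pi[d]\le n\Delta+O(\sqrt n+\omega),\qquad\tau=O(\sqrt n+\omega). \tag{12}
$$

Suppose that $\tau=O(n^\kappa)$ with $\kappa\in[1/2,1]$. Apply Lemma 5 with $N=\lceil n^{0.48}\rceil$. The average of $\omega$ over the cells is $O(n^{3\kappa/4+0.01})$. Discard the cells of probability less than $\exp(-n^{0.49})$, and those with $\omega>n^{3\kappa/4+0.01}\ln n$. The discarded probability is $o(1)$, so some remaining cell has excess probability at most $f+o(1)$. Conditioning on that cell preserves admissibility. Thus (12) applies to the new pair.

Initially $\tau=O(n)$. Three applications of this step give the following bounds.

| Bound on $\tau$ before | Bound on $\omega$ after | Bound on $\tau$ after, by (12) |
|---|---|---|
| $O(n)$ | $n^{0.76}\ln n$ | $O(n^{0.8})$ |
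| $O(n^{0.8})$ | $n^{0.61}\ln n$ | $O(n^{0.64})$ |
| $O(n^{0.64})$ | $n^{0.49}\ln n$ | $O(\sqrt n)$ |

The final pairs have $\omega=o(\sqrt n)$. By admissibility, (4), and (12), every limit point of their test laws is optimal. Along a further subsequence, therefore, $\pi[v]\to v\in[v_-,v_+]$, and $v>0$. By (11) and $\omega=o(\sqrt n)$, the excess probability is at least $\Phi((\Gamma-t)/\sqrt v)-o(1)$. This contradicts $f<\psi(\Gamma-t)$. ∎

### B. Proof of Theorem 2

*Achievability.* Fix a coupling $(\Xi,\Xi')$. By the central limit theorem, Skorokhod representation, and gluing, there are random types $\hat p_n,\hat q_n$, each distributed as the type of a sample from $Q^n$, such that

$$
\sqrt n(\hat p_n-Q,\hat q_n-Q)\to(\Xi,\Xi')\quad\text{almost surely}.
$$

The encoder observes the source type $p$ and draws $q$ from the law of $\hat q_n$ given $\hat p_n=p$. There are $H\le(n+1)^{2|\mathcal X|}$ type pairs. The encoder sends $(p,q)$ as a header under a one-time pad. This leaves a message $S'$ with $M'=\lfloor M/H\rfloor$ values and independent common randomness $C'$ with $M_0'=\lfloor M_0/H\rfloor$ values.

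*Step 1: a joint type for each $(p,q)$.* Put

$$
r=\frac{\ln M}n-n^{-3/4},\qquad r_0=\frac{\ln M_0}n-n^{-3/4},\qquad h=(p,q,r,r_0)-\theta_0 .
$$

If $|p-Q|$ or $|q-Q|$ exceeds $n^{-1/3}$, let $\pi$ be the point mass at $(p,q)$. Otherwise, put

$$
\pi=(1-n^{-1/6})\pi_\pm+n^{-1/6}\pi' .
$$

Here $\pi'$ attains $G(\theta_0+n^{1/6}h)$, and $\pi_\pm$ is an optimal test law with $\pi_\pm[v]=v_\pm$. We take the plus sign exactly when $\Gamma(\sqrt n(p-Q),\sqrt n(q-Q))>t$.

For large $n$, this $\pi$ is feasible for $G(p,q,r,r_0)$. Whenever $\sqrt n(p-Q,q-Q)\to(\xi,\xi')$, expansion (2) gives

$$
\sqrt n(\pi[d]-\Delta)\to\Gamma(\xi,\xi'),\qquad\pi[v]=v_\pm+o(1). \tag{13}
$$

Reduce $\pi$ to at most $2|\mathcal X|+3$ atoms, and let $P_{UXY}$ be the corresponding Markov law. Round the entries of $nP_{UXY}$ down. Fill the $O(1)$ unused positions so that the $X$ and $Y$ marginals are $p$ and $q$. The resulting type $T$ is within $O(1/n)$ of $P_{UXY}$. Therefore

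$$
I_T(U;X)\le r+O\Big(\frac{\ln n}n\Big),\qquad I_T(U;Y)\le r_0+O\Big(\frac{\ln n}n\Big).
$$

Since $d$ and $v$ are Lipschitz, (13) also holds for the test law of $(T_{X|U},T_{Y|U})$.

*Step 2: the code.* We use soft covering and the likelihood encoder [19], [20]. Let $W(\cdot|u^n)$ and $W'(\cdot|u^n)$ be uniform on the conditional type classes of $T_{X|U}$ and $T_{Y|U}$. Let $Q_p$ be uniform on the type class of $p$. Draw $M'M_0'$ independent words $U^n(s,c)$ uniformly from the type class of $T_U$.

Then $\mathbb EW(\cdot|U^n)=Q_p$ and $W\le AQ_p$, where $A=e^{nr+O(\ln n)}$. Bounding the mean absolute deviation at each $x^n$ by the standard deviation gives

$$
\mathbb E\Big\|\frac1{M'}\sum_sW(\cdot|U^n(s,c))-Q_p\Big\|_{\rm TV}\le\sqrt{A/M'}=o(1). \tag{14}
$$

The same holds for $W'$ and $Q_q$ when we average over $c$. Both bounds are uniform in $(p,q)$.

Consider the ideal law in which $(S',C')$ is uniform and $(X^n,Y^n)$ is drawn from $W\times W'$ given the selected word. By (14), some codebook makes the ideal law of $(C',X^n)$ close to $\mathrm{Unif}\times Q_p$ and the ideal law of $(S',Y^n)$ close to $\mathrm{Unif}\times Q_q$, both within $o(1)$ in total variation.

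The encoder uses the ideal conditional law of $S'$ given $(X^n,C')$, and the decoder uses $W'$. Given $(p,q)$, the actual law of $(C',X^n)$ is $\mathrm{Unif}\times Q_p$. Hence the actual and ideal joint laws are within $o(1)$ in total variation.

The encrypted header is uniform and independent of $(S',Y^n)$, and $\mathbb EQ_{\hat q_n}=Q^n$. Thus $P_{SY^n}$ is within $o(1)$ of $\mathrm{Unif}\times Q^n$. Lemma 1 makes the code perfect and changes $\varepsilon_n(t)$ by $o(1)$.

*Step 3: the distortion.* Apply Lemma 4 to $(W(\cdot|u^n),W'(\cdot|u^n))$. The two linear forms are constant, and $\tau=O(\ln n)$. On a block of $j\ge2$ positions with the same $u_i$, the covariance of $\mathbf y$ is

$$
\frac j{j-1}\Big(I_j-\frac1j\mathbf 1\mathbf 1^{\mathsf T}\Big)\otimes(\operatorname{diag}b-bb^{\mathsf T}),\qquad b=T_{Y|U=u_i}.
$$

It is zero for $j=1$, and different blocks are independent. Hence $\|\Sigma'\|\le2$ and $\omega=O((n\ln n)^{1/4})$.

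By (13) and the choice of sign, the conditional excess probability has upper limit at most $\psi(\Gamma(\xi,\xi')-t+\eta)$, for every $\eta>0$. Apply the reverse Fatou lemma, and then a diagonal choice of the coupling and of $\eta\downarrow0$. This gives perfect codes with $\limsup_n\varepsilon_n(t)\le F(t-)$. Part 1 follows from this bound and part 2.

*Converse.* By Lemma 1, assume $P_{Y^n}=Q^n$. Put $\gamma=n^{1/4}(1+I(Y^n;S))^{1/2}$. Then $\gamma=o(\sqrt n)$, while $\ln n$ and $1+I(Y^n;S)$ are both $o(\gamma)$.

Discard the outcomes with $P(S|C)<e^{-\gamma}/M$, with $P(C|S)<e^{-\gamma}/M_0$, or with $\jmath>\gamma$. For each $(s,c)$, split the remaining outcomes according to the types of $X^n$ and $Y^n$. This gives at most $H$ product sets. Discard those with conditional probability below $e^{-\gamma}$. By (6), the total discarded probability is $o(1)$.

By (5), the conditional law on each remaining set is a product $\mu\times\nu$ with

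$$
\mu\le Me^{3\gamma}Q^n,\qquad\nu\le M_0e^{3\gamma}Q^n. \tag{15}
$$

Let $f_n(p,q)$ be the infimum of the excess probability over pairs that are supported on the type classes of $p,q$ and satisfy (15). Set it to one if there is no such pair. If $\hat p_n,\hat q_n$ are the types of $X^n,Y^n$, then

$$
\varepsilon_n(t)\ge\mathbb Ef_n(\hat p_n,\hat q_n)-o(1).
$$

Take a subsequence that attains $\liminf_n\varepsilon_n(t)$. Each normalized type converges in law to $\mathcal N(0,\operatorname{diag}Q-QQ^{\mathsf T})$. Along a further subsequence, the two converge jointly to some coupling $(\Xi,\Xi')$. Skorokhod representation, Proposition 2, and Fatou's lemma give

$$
\liminf_n\varepsilon_n(t)\ge\mathbb E\psi(\Gamma(\Xi,\Xi')-t)\ge F(t).\qquad∎
$$

### C. Consequences

Since $|\Gamma(\xi,\xi')|\le K(1+|\xi|+|\xi'|)$, we have $F(-\infty)=1$ and $F(+\infty)=0$. As $d$ is bounded, Theorem 2 therefore contains [1, Theorem 1] at positive rates.

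**Corollary 1.** Take $\ell=\ell_0=0$.

1. If $D<\Delta$, every code sequence as in part 2 of Theorem 2 has $\Pr[d(X^n,Y^n)\le D]\to0$.
2. Let $(R,R_0)$ be unsaturated, and put $\sigma_\alpha^2=\operatorname{Var}_Q\alpha$ and $\sigma_\beta^2=\operatorname{Var}_Q\beta$. Then $F$ is the tail function of a normal law if and only if $\sigma_\alpha\sigma_\beta=0$ and $v_-=v_+$. In that case,
$$
F(t)=\Phi\Big(-t\big/\sqrt{v_++\sigma_\alpha^2+\sigma_\beta^2}\Big).
$$

*Proof.* Part 1 follows from $F(-\infty)=1$. In part 2, sufficiency is immediate from (10). For necessity, couple $\alpha\cdot\Xi$ and $\beta\cdot\Xi'$ as multiples of one standard normal variable, with opposite or with equal signs. This gives $F(t)\le\Phi(-t/\sqrt V)$ for both

$$
V=V_1:=v_-+(\sigma_\alpha-\sigma_\beta)^2\quad\text{and}\quad V=V_2:=v_++(\sigma_\alpha+\sigma_\beta)^2 .
$$

Suppose that $F$ is a normal tail with variance $V_*$. Letting $t\to+\infty$ gives $V_*\le V_1$, and letting $t\to-\infty$ gives $V_*\ge V_2$. Hence $V_1=V_2$, which is the stated condition. ∎

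The next result refines the finite-alphabet case of [3], which has no secrecy constraint.

**Corollary 2.** Let $R>0$ and $R_0\ge0$, assume (9), and drop all conditions on leakage. Theorem 2 then holds with $\Delta$ and $F$ computed from $(R,R+R_0,\ell,\ell+\ell_0)$ in place of $(R,R_0,\ell,\ell_0)$. The codes in part 1 have realism error zero.

*Proof.* Encrypting $S$ with a fresh one-time pad turns any $(n,M,M_0)$ code into an $(n,M,MM_0)$ code with zero leakage. This proves the converse.

For achievability, send the header unencrypted, take $M_0'=M_0$, and put $r_0=\frac1n\ln(MM_0)-n^{-3/4}$. Apply the bound (14) for $W'$ to all $M'M_0$ words together. The realism error is then $o(1)$, and the first part of Lemma 1 removes it. The other steps are unchanged. ∎

## V. Binary Examples

Let $\mathcal X=\{-1,1\}$ with Hamming distortion, and let $0<R,R_0<H(Q)$. With $H_b$ the binary entropy function, define $\rho,\rho_0\in(0,1)$ by

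$$
H_b\Big(\frac{1-\rho}2\Big)=H(Q)-R,\qquad H_b\Big(\frac{1-\rho_0}2\Big)=H(Q)-R_0 .
$$

**Corollary 3.** Suppose that $Q$ is uniform or that $R=R_0$. Then $(R,R_0)$ is unsaturated, and

$$
\Delta=\frac{1-\rho\rho_0}2,\qquad v_\pm=\frac{(1-\rho^2)(1-\rho_0^2)}4,\qquad\lambda=\frac{\rho_0}{2\operatorname{artanh}\rho},\qquad\lambda_0=\frac{\rho}{2\operatorname{artanh}\rho_0}.
$$

Moreover, $\alpha/\lambda=\beta/\lambda_0=-\ln Q-H(Q)$.

*Proof.* Identify a law with its mean, and let $\bar x$ be the mean of $Q$. Then $d(a,b)=(1-ab)/2$ and $v(a,b)=(1-a^2)(1-b^2)/4$. The function

$$
\phi(a)=\ln2-H_b\Big(\frac{1-a}2\Big)=\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}
$$

is increasing and strictly convex in $a^2$. The rate constraints read $\pi[\phi(a)]\le\phi(\rho)$ and $\pi[\phi(b)]\le\phi(\rho_0)$. Jensen's and the Cauchy–Schwarz inequalities give $\pi[ab]\le\rho\rho_0$. Equality holds exactly when $\pi$ is supported on $\pm(\rho,\rho_0)$. Under either hypothesis, such a law with both means equal to $\bar x$ exists, and both atoms have positive weight.

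For small $\eta>0$, replacing $b$ by $\bar x+(1+\eta)(b-\bar x)$ lowers the distortion and affects only the constraint on $R_0$. The same argument applies to $a$, so the pair is unsaturated.

Finally, $\partial g/\partial a=0$ at both atoms. Thus $-b/2+\lambda\operatorname{artanh}a$ equals the slope of $\alpha+\lambda\ln Q$ at both points $\pm(\rho,\rho_0)$. That slope must be zero, which gives $\lambda$ and $\alpha$. The same computation gives $\lambda_0$ and $\beta$. ∎

For the uniform source, this shows that the binary symmetric test channels used in [1] are optimal. At rates exactly $R$ and $R_0$, the least expected distortion of perfect codes is

$$
\frac{1-\rho\rho_0}2+\Big(\frac{\rho_0}{\operatorname{artanh}\rho}+\frac{\rho}{\operatorname{artanh}\rho_0}\Big)\frac{\ln n}{4n}+O\Big(\frac1n\Big).
$$

The least distortion level that they can meet with probability $1-\varepsilon$, for fixed $\varepsilon\in(0,1)$, is

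$$
\frac{1-\rho\rho_0}2+\frac12\sqrt{\frac{(1-\rho^2)(1-\rho_0^2)}n}\ \Phi^{-1}(1-\varepsilon)+o\Big(\frac1{\sqrt n}\Big).
$$

This source has zero dispersion in ordinary lossy coding [9], so the $n^{-1/2}$ term is caused entirely by the added constraints. For a nonuniform binary source with $R=R_0$, we have $\sigma_\alpha=\sigma_\beta>0$. By Corollary 1, no normal approximation holds.

## VI. Conclusion

For finite memoryless sources and a noiseless public channel, we refined the secure RDP region in two ways, with perfect realism and perfect secrecy. The expected distortion is determined to within $O(1/n)$ at unsaturated rate pairs. The second-order excess-distortion probability is determined at all positive rate pairs, apart from possible jump points of $F$ in the saturated case. We did not determine the expected-distortion redundancy at saturated pairs, and we did not treat noisy channels or side information.

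## Appendix A: Proof of Proposition 1

If $\lambda>0$, every zero $(a,b)$ of $g$ minimizes $g(\cdot,b)$. Hence

$$
a(x)\propto Q(x)\exp\big((\alpha(x)-d(x,b))/\lambda\big). \tag{16}
$$

The analogous formula holds for $b$ if $\lambda_0>0$. Note also that $v(a,b)=0$ exactly when $d$ is *additive* on $\operatorname{supp}a\times\operatorname{supp}b$, meaning a function of $x$ plus a function of $y$.

*(a) If some multiplier has $\lambda,\lambda_0>0$, then $v_->0$.* By (16), all zeros of $g$ have full support. An optimal test law has $\pi[a]=Q$ and $\pi[k(a)]=R>0$. It therefore has support points $(a,b)$ and $(a',b')$ with $a\ne a'$. If $v$ vanished at a zero of $g$, then $d$ would be additive on $\mathcal X^2$, and (16) would give $a=a'$. Hence $v>0$ on the compact set $\{g=0\}$.

*(b) If some multiplier has $\lambda\lambda_0=0$, then $v_+=0$.* Say $\lambda_0=0$. Then $g$ is affine in $b$ and nonnegative, so $g(a,b)=0$ implies $g(a,y)=0$ for all $y\in\operatorname{supp}b$. If $\lambda>0$, applying (16) to these zeros shows that $d(x,y)-d(x,y')$ does not depend on $x$, for $y,y'\in\operatorname{supp}b$. If $\lambda=0$, then $g(x,y)=0$ on $\operatorname{supp}a\times\operatorname{supp}b$. In both cases $v(a,b)=0$.

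Let the pair be unsaturated. A multiplier with $\lambda_0=0$ would give $\Delta(R,\infty)\ge\Delta$ by the subgradient inequality, and similarly for $\lambda$. So all multipliers fall under (a). For the two support points found there, (16) says that

$$
\lambda\ln\frac{a(x)}{a'(x)}+d(x,b)-d(x,b')
$$

is constant in $x$. Since $\ln(a/a')$ is not constant, this determines $\lambda$. Then (16) and $\alpha\cdot Q=0$ determine $\alpha$. The same argument determines $\lambda_0$ and $\beta$.

Let the pair be saturated, say $\Delta(R,\infty)=\Delta$. By (2), some multiplier has $\lambda_0=0$, so $v_+=0$ by (b). By (a), every multiplier has $\lambda\lambda_0=0$. Since $\Lambda$ is convex, one of the two coordinates vanishes on all of $\Lambda$. ∎

## Appendix B: Lemmas for Theorem 1

### A. Proof of Lemma 2

Let $Z=\sum_i\ln(a_i(X_i)/Q(X_i))$, so that $\mathbb E_\mu Z=\sum_ik(a_i)$. Under $\prod_ia_i$, the summands have uniformly bounded third absolute moments and total variance at least $\eta n$. By the Berry–Esseen inequality, $Z$ then lies in any unit interval with probability at most $K/\sqrt n$. Therefore

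$$
Q^n[Z>z]=\mathbb E_{\prod a_i}\big[e^{-Z}\mathbf 1\{Z>z\}\big]\le Ke^{-z}/\sqrt n .
$$

Put $Z'=(\ln(\mu/Q^n)-z_0)^+$. Splitting according to $j=\lfloor Z'\rfloor$ gives

$$
\mu[Z-2Z'>z]\le\sum_{j\ge0}e^{z_0+j+1}Q^n[Z>z+2j]\le Ke^{z_0-z}/\sqrt n .
$$

Integrating this tail bound gives $\mathbb E_\mu[Z-2Z']\le z_0-\frac12\ln n+K$. ∎

### B. Proof of Lemma 3

The experiment is invariant under permutations of the coordinates and of the codeword indices. This gives $\mathbb E[m|U^n(1)]=1/M$, the existence of the laws $a'_u$, and $\sum_uT_U(u)a'_u=Q$. Let $Z^*$ be the largest score. By the same symmetry, its mean is unchanged by conditioning on $J=1$ and $U^n(1)=u^n$.

*Step 1: the largest score.* This is a type-counting estimate of the kind used in [6]. Fix $x^n$ of type $p$ with $\epsilon:=\sqrt n|p-Q|\le\ln n$, and fix $0\le y\le\sqrt n$. Put $f=(|\mathcal U|-1)(|\mathcal X|-1)$.

Consider joint types $T$ near $P_{UX}$ with marginals $T_U$ and $p$. By Stirling's formula, a random codeword has joint type $T$ with $x^n$ with probability at least $K^{-1}n^{-f/2}e^{-nI_T(U;X)}$. Also,

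$$
I_T(U;X)\le D(T\|P_U\times Q)=T\cdot\iota+D(T\|P_{UX})\le T\cdot\iota+K|T-P_{UX}|^2 .
$$

Choose an integer table with margins $nT_U$ and $np$ within $O(1+\epsilon\sqrt n)$ of $nP_{UX}$. The integer tables with zero margins have a basis of $f$ elementary $2\times2$ moves. At least one move changes the score. Otherwise $\iota$ would be additive and $I(U;X)$ would be zero.

Give the other $f-1$ moves arbitrary integer coefficients in $[0,\sqrt n]$. Then choose the coefficient of the remaining move so that the score lies in $[nR-y,nR-y+K]$. This coefficient is $O((1+\epsilon)\sqrt n)$. We obtain at least $n^{(f-1)/2}$ tables $nT$, all positive for large $n$, with $n|T-P_{UX}|^2\le K(1+\epsilon^2)$. Hence

$$
\Pr[\iota(U^n(1),x^n)\ge nR-y]\ge\exp\big(-nR+y-\tfrac12\ln n-K(1+\epsilon^2)\big).
$$

Since the $M$ words are independent,

$$
\Pr[Z^*<nR-y\mid X^n=x^n]\le\exp\big(-e^{\,y-\frac12\ln n-K(1+\epsilon^2)}\big).
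$$

For the random source, $\mathbb E\epsilon^2\le1$, and $\Pr[\epsilon>\ln n]=O(n^{-2})$ by Hoeffding's inequality. Moreover, $Z^*\ge-Kn$. Put $z=nR-\sqrt n$. Taking $y=\sqrt n$, and then integrating over $y$, gives

$$
\Pr[Z^*<z]=O(n^{-2}),\qquad\mathbb EZ^*\ge nR-\tfrac12\ln n-K. \tag{17}
$$

*Step 2: the marginals.* The conditional law of $X^n$ given $J=1$ and $U^n(1)=u^n$ is at most $MQ^n$. Put $\bar k=n\sum_uT_U(u)k(a'_u)$. Then $\bar k\le nR$ by (4), and

$$
0\le n\sum_uT_U(u)D(a'_u\|a_u)=\bar k-\mathbb EZ^* . \tag{18}
$$

With (17), this proves the required lower bound on $\bar k$. It also shows that (18) is $O(\ln n)$, so $a'_u\to a_u$. Some $a_u$ differs from $Q$ and has full support, so $w(a_u)>0$. Lemma 2 with $z_0=nR$ now gives $\bar k\le nR-\frac12\ln n+K$. Thus (18) is $O(1)$, and Pinsker's inequality gives $|a'_u-a_u|^2=O(1/n)$.

*Step 3: the cell mass.* Let $A_j=\{x^n:\iota(U^n(j),x^n)\ge z\}$ and

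$$
\tilde m=\Pr[J=1,\ X^n\in A_1\mid\text{codebook}].
$$

By symmetry, $M\,\mathbb E(m-\tilde m)=\Pr[Z^*<z]$, and $\mathbb E[\tilde m|U^n(1)]$ is constant. Resampling word $j\ge2$ affects the contribution of $x^n\in A_1$ only if $x^n$ lies in the old or the new set $A_j$. The Efron–Stein inequality, applied conditionally on $U^n(1)$, gives

$$
\operatorname{Var}\tilde m\le2M\,\mathbb E\big[Q^n(A_1\cap A_2)^2\big].
$$

The last expectation is the probability that all four scores between two independent codewords and two independent source words are at least $z$. Replacing the codeword law by $P_U^n$ costs a factor $n^{O(1)}$. Markov's inequality with exponents $1,1,\frac12,\frac12$ then bounds this probability by $n^{O(1)}e^{-3z}\chi^n$, where

$$
\chi=\sum_{x,x'}\Big(\sum_uP_U(u)a_u(x)a_u(x')\Big)\sum_{u'}\sqrt{P_{U|X}(u'|x)P_{U|X}(u'|x')} .
$$

The first factor is a strictly positive law on $(x,x')$. The second is at most one, and it is less than one for some $(x,x')$ because $I(U;X)>0$. Thus $\chi<1$, and

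$$
M^2\operatorname{Var}\tilde m\le n^{O(1)}e^{3\sqrt n}\chi^n .
$$

Finally, $\mathbb E|Mm-1|\le2\Pr[Z^*<z]+M\sqrt{\operatorname{Var}\tilde m}=O(n^{-2})$. ∎

## Appendix C: Lemmas for Theorem 2

### A. Proof of Lemma 4

We have $\mathbf a^{\mathsf T}B\mathbf b=n\pi[d]$ and

$$
\mathbf x^{\mathsf T}B\mathbf y-\mathbf a^{\mathsf T}B\mathbf b=(\mathbf x-\mathbf a)^{\mathsf T}B\mathbf b+\mathbf a^{\mathsf T}B(\mathbf y-\mathbf b)+(\mathbf x-\mathbf a)^{\mathsf T}B(\mathbf y-\mathbf b).
$$

The first two terms on the right contribute at most their standard deviations to $\omega$.

By Marton's inequality, couple $\mathbf x$ with a vector $\bar{\mathbf x}$ that has independent letters and the same marginals, so that $\mathbb E|\mathbf x-\bar{\mathbf x}|^2\le\sqrt{2n\tau}$. Independently, do the same for $\mathbf y$. Then

$$
(\mathbf x-\mathbf a)^{\mathsf T}B(\mathbf y-\mathbf b)=(\bar{\mathbf x}-\mathbf a)^{\mathsf T}B(\bar{\mathbf y}-\mathbf b)+(\mathbf x-\bar{\mathbf x})^{\mathsf T}B(\mathbf y-\mathbf b)+(\bar{\mathbf x}-\mathbf a)^{\mathsf T}B(\mathbf y-\bar{\mathbf y}).
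$$

By independence, the second term has second moment at most $\|\Sigma'\|\|B\|^2\sqrt{2n\tau}$. The covariance of $\bar{\mathbf x}$ has norm at most one, so the third term has second moment at most $\|B\|^2\sqrt{2n\tau}$.

The first term equals $\sum_ie_{a_ib_i}(\bar X_i,\bar Y_i)$. Its summands are independent, centered, and bounded by $2d_{\max}$, and its variance is $n\pi[v]$. By the mean Berry–Esseen inequality, it is within $2d_{\max}$ of $\mathcal N(0,n\pi[v])$ in $W_1$. The case $\pi[v]=0$ is trivial. ∎

### B. Proof of Lemma 5

We refine the trivial partition in $N$ rounds. Let $\Theta_j$ be the cell containing $(X^n,Y^n)$ after $j$ rounds. Let $\mathbf a_j,\mathbf b_j,\Sigma_j,\Sigma'_j,\tau_j$ be the quantities of the conditional pair on that cell. Let $\mathbf e_j,\mathbf e'_j$ be unit top eigenvectors of $\Sigma_j,\Sigma'_j$. The next round splits the cell according to the integer parts of

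$$
\mathbf e_j^{\mathsf T}\mathbf x,\qquad\mathbf x^{\mathsf T}B\mathbf b_j,\qquad(\mathbf e'_j)^{\mathsf T}\mathbf y,\qquad\mathbf a_j^{\mathsf T}B\mathbf y .
$$

Within a cell, each of these depends on only one sequence, and each integer part takes $O(n)$ values. So all cells are product sets, and there are at most $e^{KN\ln n}$ of them.

Let $Z_1,\dots,Z_{2n}$ be the letters of the two sequences. For $j\le N$, expanding the entropies gives

$$
\sum_iI(Z_i;\Theta_j)+\mathbb E\tau_j=\tau+H(\Theta_j)\le KNL. \tag{19}
$$

Put $\delta_j=\mathbb E|\mathbf a_{j+1}-\mathbf a_j|^2+\mathbb E|\mathbf b_{j+1}-\mathbf b_j|^2$. The conditional means are martingales. Orthogonality of their increments, Pinsker's inequality, and (19) give

$$
\sum_{j=0}^{N-1}\delta_j\le2\sum_iI(Z_i;\Theta_N)\le KNL .
$$

Hence there is a $j$ with $1\le j\le N-1$ and $\delta_{j-1}+\delta_j\le KL$. We use the partition after round $j$.

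Given $\Theta_{j+1}$, the variable $\mathbf e_j^{\mathsf T}\mathbf x$ lies in a unit interval. The law of total variance gives $\mathbb E\|\Sigma_j\|\le1+\delta_j\le KL$. The same bound holds for $\Sigma'_j$.

Given $\Theta_j$, the variable $\mathbf x^{\mathsf T}B\mathbf b_{j-1}$ lies in a unit interval. Therefore

$$
\operatorname{sd}(\mathbf x^{\mathsf T}B\mathbf b_j\mid\Theta_j)\le1+\|B\|\,\|\Sigma_j\|^{1/2}|\mathbf b_j-\mathbf b_{j-1}| .
$$

By the Cauchy–Schwarz inequality, the mean of the right side is at most $KL$. The same holds for $\mathbf a_j^{\mathsf T}B\mathbf y$. Finally, Hölder's inequality and (19) give

$$
\mathbb E\big[(1+\|\Sigma'_j\|)^{1/2}(n\tau_j)^{1/4}\big]\le KL^{1/2}(nNL)^{1/4}.
$$

Averaging Lemma 4 over the cells completes the proof. ∎
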